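\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EMD}{\mathrm{EMD}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Saturation of Spectral Distortion in Graph Reconstruction:
Optimal Bounds for Mixed Edits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a reconstruction of an $n$-vertex graph adds $a$ edges and
deletes $d$, the Wasserstein distance between the two Laplacian
spectra lies between $2|a-d|/n$ and $2(a+d)/n$, by a theorem of Shen.
We replace the upper end by an asymptotically optimal one. The width
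of the bracket grows with $\min(a,d)$ only up to an explicit
threshold, which depends on $n$ and the two edge counts, and then
saturates. For every feasible choice of the counts, sparse or dense,
the resulting bound $U$ on the unnormalized distance is attained up to
$O(\sqrt U)$. The proof combines a correlation inequality with the
recently proved conjecture of Brouwer. We also subtract an explicit
amount for each vertex at which added and deleted edges meet, and this
amount is within one unit of the best possible. Finally, for any fixed
edit we determine the closure of the set of distances it can produce.
In particular, even full knowledge of the edit does not allow the
lower end to be raised.
\end{abstract}

\section{Introduction}

A language model that is asked to complete a partly described graph
can err by inventing edges and by losing them. One way to score its
output $G'$ against the original $G$ is the Wasserstein distance
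$\EMD$ between the Laplacian spectra. Shen \cite{Shen} related this
score to the number $a$ of added edges and the number $d$ of deleted
edges through the spectral sandwich
\begin{equation}
\frac2n\,|a-d|\;\le\;\EMD(G,G')\;\le\;\frac2n\,(a+d),
\label{eq:shen}
\end{equation}
where $n$ is the number of vertices.

The sandwich settles the case $\min(a,d)=0$, but leaves open how large
the distortion of a mixed edit can be. Shen gives a mixed edit on four
vertices that attains the upper end, and shows that attainment fails
whenever an added edge meets a deleted edge. Neither fact says for
which edge counts the upper end is reachable, or by how much it is
missed.

Our main result lowers the upper end in two ways. The first is global.
The width $\frac4n\min(a,d)$ of \eqref{eq:shen} can be capped at
$\frac4n(xz+\frac12)$. Here $x$ is the number of dominating vertices,
possibly fractional, that would account for all edges of the sparser
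graph, and $z$ is the same number for the complement of the denser
graph. The second is local: every vertex that both gains and loses
edges reduces the bound by an explicit positive amount.

We then show that little more can be gained. With $n$, $|E|$, $a$ and
$d$ all prescribed, the capped bound is asymptotically the true
maximum. When $x$ and $z$ are integers, the upper end of
\eqref{eq:shen} is attainable exactly for $\min(a,d)\le xz$. No
nonnegative vertex correction exceeds ours by a full unit, and the
lower end of \eqref{eq:shen} is approached by every edit in a suitable
graph.

Earlier bounds in terms of edits are linear in their number. Knill
\cite{Knill} has the upper end of \eqref{eq:shen} with constant $4$,
Hyun and Meyer \cite{HM} compute the distance for one deleted edge,
and Gu, Hua, and Liu \cite{GHL} treat the normalized Laplacian. The
quantity $n\,\EMD$ is the Laplacian spectral distance of Jovanovi\'c
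and Stani\'c \cite{JS}. We know of no earlier determination of its
maximum for given edge counts. Our main external input is Brouwer's
inequality, proved by Kothari and Tudose \cite{KT}. Helmberg and
Trevisan \cite{HT} connected that inequality, through Ferrers
diagrams, with the maximum Laplacian energy of a single graph. Our
extremal pairs consist of the quasi-star and quasi-complete graphs of
Ahlswede and Katona \cite{AK}, and the local bound is a quantitative
form of the projection argument in Shen's splitting lemma.

\section{Spectral Bounds for Mixed Edits}

\subsection{Notation}

Throughout, $G=(V,E)$ and $G'=(V,E')$ are simple graphs with
$|V|=n\ge2$. Their combinatorial Laplacians $L,L'$ have eigenvalues
$\lambda_1\le\dots\le\lambda_n$ and $\lambda'_1\le\dots\le\lambda'_n$.
With $\delta_i=\lambda'_i-\lambda_i$ and $t_+=\max(t,0)$, put
\begin{equation*}
S_\pm=\sum_i(\pm\delta_i)_+,\qquad
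\sigma=S_++S_-=n\,\EMD(G,G').
\end{equation*}
The distance $\sigma$ satisfies the triangle inequality and is
unchanged when either graph is relabeled. Let $m=|E|$, $m'=|E'|$,
$\bar m=\binom n2-m$ and $\bar m'=\binom n2-m'$, and let
$a=|E'\setminus E|$ and $d=|E\setminus E'|$. Comparing traces gives
$S_+-S_-=2(m'-m)=2(a-d)$. The trace excess of \cite{Shen} is
$X=\EMD-\frac2n|a-d|$.

Writing $b_e$ for the difference of the two coordinate vectors at the
ends of $e$, we have
\begin{equation*}
\Delta=L'-L=\sum_{e\in E'\setminus E}b_eb_e^\top
-\sum_{e\in E\setminus E'}b_eb_e^\top .
\end{equation*}

Set $\nu=n-\frac12$ and $\tau(q)=\nu-\sqrt{\nu^2-2q}$ for
$0\le q\le\binom n2$. Thus $t=\tau(q)$ is the solution in $[0,n-1]$ of
$q=t\nu-t^2/2$. For integer $t$ the right side counts the pairs that
meet a fixed set of $t$ vertices. Define
\begin{equation*}
x=\tau\bigl(\min(m,m')\bigr),\qquad
z=\tau\bigl(\min(\bar m,\bar m')\bigr).
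\end{equation*}
Let $a_v$ and $d_v$ count the added and deleted edges at $v$, and put
$\Gamma=\sum_v\gamma(a_v,d_v)$, where
\begin{equation*}
\gamma(i,j)=i+j+1-\sqrt{(i+j+1)^2-(2\sqrt{ij}-1)_+^2}.
\end{equation*}
This is zero if $ij=0$. Otherwise it is positive and
\begin{equation}
\gamma(i,j)=i+j+1-\sqrt{(i-j)^2+2(\sqrt i+\sqrt j)^2}.
\label{eq:gamma}
\end{equation}

We use the following known results.
\begin{enumerate}
\item[(F1)] $\sigma\le\|\Delta\|_*$, the trace norm of $\Delta$
\cite{Mirsky}.
\item[(F2)] Laplacian eigenvalues lie in $[0,n]$, and the complement
of $G$ has eigenvalues $0,n-\lambda_n,\dots,n-\lambda_2$ \cite{BH}.
\item[(F3)] For $1\le j\le n$, the $j$ largest eigenvalues of $L$ sum
to at most $m+\binom{j+1}2$ \cite[Theorem~3.1]{KT}.
\item[(F4)] In a threshold graph, the $i$th largest Laplacian
eigenvalue is the number of vertices of degree at least $i$
\cite{Merris}.
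\item[(F5)] If $P$ is a down-set and $Q$ an up-set of a rectangle $B$
in the coordinatewise order, their areas satisfy
$|P\cap Q|\,|B|\le|P|\,|Q|$. This is Harris's inequality
\cite{Harris}, that is, Chebyshev's integral inequality applied in
each coordinate.
\end{enumerate}

\subsection{The refined sandwich bound}

\begin{theorem}[Refined sandwich]
\label{thm:main}
Every pair $G,G'$ satisfies
\begin{multline*}
\frac2n|a-d|\;\le\;\EMD(G,G')\\
\le\;\frac2n|a-d|
+\frac4n\min\Bigl\{\min(a,d)-\frac\Gamma4,\ xz+\frac12\Bigr\}.
\end{multline*}
\end{theorem}

\begin{proof}
The lower bound is that of \eqref{eq:shen}. The statement is symmetric
in $G$ and $G'$, so let $m\le m'$. Then $\sigma=2(a-d)+2S_-$.
Proposition~\ref{prop:sat} below gives $S_-\le2xz+1$, and
Proposition~\ref{prop:local} gives $\sigma\le2(a-d)+4d-\Gamma$.
\end{proof}

The new upper bound never exceeds that of \eqref{eq:shen}. It is
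strictly smaller if some added edge meets a deleted edge, and also if
$\min(a,d)>xz+\frac12$.

\subsection{Saturation}

Let $f_1\ge\dots\ge f_{n-1}$ be the $n-1$ largest eigenvalues of $L$.
The \emph{diagram} of $G$ is the down-set
\begin{equation*}
Y=\{(\xi,\eta)\in B:\eta<f_{\lceil\xi\rceil}\},\quad
B=(0,n-1)\times(0,n).
\end{equation*}
Let $Y'$ be the diagram of $G'$. Then $|Y|=2m$,
$|B\setminus Y|=2\bar m$ and $S_-=|Y\setminus Y'|$. We ignore sets of
area zero.

For real $k\in[0,n-1]$ put $c=k+\frac12$. The point $(k,c)$ cuts $B$
into four rectangles, among them
\begin{equation*}
B_1=(0,k)\times(c,n),\qquad B_2=(k,n-1)\times(0,c).
\end{equation*}
Call $k$ \emph{inner} for $G$ if $Y$ contains the lower left
rectangle, and \emph{outer} if $Y$ misses the upper right one. Let
$\kappa(G)$ be the supremum of all $k$ with $(k,k+\frac12)\in Y$, or
zero if there are none. Since $Y$ is a down-set, every $k\le\kappa(G)$
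is inner and every $k\ge\kappa(G)$ is outer. The next two lemmas make
no assumption on the order of $m$ and $m'$.

\begin{lemma}[Arms of a diagram]
\label{lem:arms}
Let $k$ be outer for $G$, and define $\alpha,\beta$ by
\begin{equation*}
|Y\cap B_1|=\alpha(n-c),\qquad |Y\cap B_2|=\beta(n-1-k),
\end{equation*}
with $\beta=0$ if $k=n-1$. Put $\hat x=\nu-\sqrt{2\bar m}$. Then
$\alpha\le\hat x$ and $\alpha+\beta\le2\hat x$.
\end{lemma}

\begin{proof}
Let $t=\tau(m)=\nu-\sqrt{2\bar m+1/4}\le\hat x$, and let $j$ count the
$f_i$ that exceed $c$. As $k$ is outer, $j\le k$ and
$\alpha(n-c)=\sum_{i\le j}(f_i-c)$. If $j\le t$, this is at most
$t(n-c)$ by (F2). If $t<j\le k$, then (F3) gives
\begin{align*}
\sum_{i\le j}(f_i-c)&\le m+\frac{j^2}2-jk\le m+\frac{t^2}2-tk\\
&=t(\nu-k)=t(n-c),
\end{align*}
because $s^2/2-sk$ decreases for $s\le k$. Hence $\alpha\le\hat x$.

The number $\alpha\le k$ is the mean width of $Y$ above height $c$,
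and $\beta\le c$ is its mean height to the right of $k$. The down-set
$Y$ therefore contains $(0,\alpha)\times(0,c)$ and
$(0,k)\times(0,\beta)$. Their union lies in the lower left rectangle
and has area $\alpha c+\beta k-\alpha\beta$. Adding the parts of $Y$
in $B_1$ and $B_2$ gives $2m\ge\alpha n+\beta(n-1)-\alpha\beta$. Thus
\begin{equation*}
2\bar m\le(n-1-\alpha)(n-\beta)
\le\Bigl(\nu-\frac{\alpha+\beta}2\Bigr)^2 ,
\end{equation*}
and taking square roots proves the second claim.
\end{proof}

\begin{lemma}[Common cut]
\label{lem:cut}
If $\kappa(G)\le\kappa(G')$, then $S_-\le2\hat x\hat z$, where
$\hat x=\nu-\sqrt{2\bar m}$ and $\hat z=\nu-\sqrt{2m'}$.
\end{lemma}

\begin{proof}
The value $k=\kappa(G)$ is outer for $G$ and inner for $G'$, so
$Y\setminus Y'\subseteq B_1\cup B_2$. Take $\alpha,\beta$ from
Lemma~\ref{lem:arms}. By (F2), the half-turn of $B$ maps
$B\setminus Y'$ to the diagram of the complement of $G'$. It maps the
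cut point for $k$ to the cut point for $n-1-k$, which is therefore
outer for that complement. Lemma~\ref{lem:arms} now gives
$\alpha',\beta'\ge0$ with
\begin{equation*}
|B_2\setminus Y'|=\alpha'c,\qquad |B_1\setminus Y'|=\beta'k,
\end{equation*}
$\alpha'\le\hat z$ and $\alpha'+\beta'\le2\hat z$. By (F5), the set
$Y\setminus Y'$ has area at most $\alpha\beta'$ in $B_1$ and at most
$\beta\alpha'$ in $B_2$; for an empty rectangle this is trivial. Hence
\begin{align*}
S_-&\le\alpha(2\hat z-\alpha')+(2\hat x-\alpha)\alpha'\\
&=2\hat x\hat z-2(\hat x-\alpha)(\hat z-\alpha')\le2\hat x\hat z.
\qedhere
\end{align*}
\end{proof}

\begin{proposition}[Saturation]
\label{prop:sat}
If $m\le m'$, then $S_-\le2xz+1$.
\end{proposition}

\begin{proof}
Put $p=\sqrt{2m}$, $r=\sqrt{2\bar m'}$, $w=\sqrt{2xz}$ and
$y=\nu-x-z$. Then $p^2=x(2\nu-x)$, $r^2=z(2\nu-z)$ and
\begin{equation}
y^2-w^2=\nu^2-p^2-r^2=2(m'-m)+\tfrac14 .
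\label{eq:y}
\end{equation}
The positive numbers $\nu-x$ and $\nu-z$ have squares summing to
$2\nu^2-p^2-r^2\ge\nu^2$, so their sum is at least $\nu$. Thus
$y\ge0$, and \eqref{eq:y} gives $y\ge\max(w,\frac12)$.

Suppose first that $\kappa(G)\le\kappa(G')$. Since
$2\bar m=(y+z)^2-\frac14$ and $2m'=(x+y)^2-\frac14$, we have
$\hat x=x+\epsilon$ and $\hat z=z+\epsilon'$ with
\begin{equation*}
0\le\epsilon\le\frac1{4(y+z)},\qquad
0\le\epsilon'\le\frac1{4(x+y)}\le y .
\end{equation*}
So $\hat x\hat z=xz+x\epsilon'+\epsilon(z+\epsilon')\le xz+\frac12$,
and Lemma~\ref{lem:cut} gives the claim.

Now suppose that $\kappa(G)>\kappa(G')$. Lemma~\ref{lem:cut} with the
graphs exchanged gives $S_+\le2(\nu-r)(\nu-p)$. Subtracting $2(m'-m)$
and using \eqref{eq:y},
\begin{equation}
S_-\le(p+r-\nu)^2+\tfrac14 .
\label{eq:second}
\end{equation}
The value $k=\kappa(G)$ is inner for $G$ and outer for $G'$, so
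$p^2\ge k^2$ and $r^2\ge(n-1-k)^2$. Hence $p+r-\nu\ge-\frac12$. In the
other direction, $w\le y$ gives
\begin{equation*}
4p^2r^2=w^2(4\nu^2+4\nu y+w^2)\le w^2(2\nu+y)^2,
\end{equation*}
and then, by \eqref{eq:y},
\begin{equation*}
(p+r)^2\le\nu^2-y^2+w^2+w(2\nu+y)\le(\nu+w)^2 .
\end{equation*}
Thus $|p+r-\nu|\le\max(w,\frac12)$, and \eqref{eq:second} yields
$S_-\le2xz+\frac12$.
\end{proof}

\subsection{Local cancellation}

Each edited edge will fall short of its full contribution by an amount
of the form $2b_e^\top Rb_e$. The next lemma divides this amount
between the two ends of the edge, giving neither a negative share.

\begin{lemma}[Sharing]
\label{lem:share}
For $R\succeq0$ put $h_R(v,u)=(R_{vv}-|R_{uv}|)_+^2/R_{vv}$, read as
zero if $R_{vv}=0$. For $e=\{u,v\}$,
\begin{equation*}
b_e^\top Rb_e\ge h_R(u,v)+h_R(v,u).
\end{equation*}
\end{lemma}

\begin{proof}
The left side is nonnegative and at least $R_{uu}+R_{vv}-2|R_{uv}|$.
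If both shares are positive, they are at most $R_{uu}-|R_{uv}|$ and
$R_{vv}-|R_{uv}|$. If only one is positive, say $h_R(v,u)$, it equals
$R_{vv}-2|R_{uv}|+R_{uv}^2/R_{vv}$, and $R_{uv}^2\le R_{uu}R_{vv}$.
\end{proof}

\begin{proposition}[Cancellation]
\label{prop:local}
Every edit satisfies $\sigma\le\|\Delta\|_*\le2(a+d)-\Gamma$.
\end{proposition}

\begin{proof}
The first inequality is (F1). Let $\Pi$ be the orthogonal projection
onto the positive eigenspaces of $\Delta$, and let $\Pi'=I-\Pi$.
Expanding $\|\Delta\|_*=\tr((\Pi-\Pi')\Delta)$ gives
\begin{equation*}
a+d-\tfrac12\|\Delta\|_*
=\sum_{e\in E'\setminus E}b_e^\top\Pi'b_e
+\sum_{e\in E\setminus E'}b_e^\top\Pi b_e .
\end{equation*}
Apply Lemma~\ref{lem:share} to each term, and let $H_v\ge0$ be the
total share of $v$. It suffices to prove $2H_v\ge\gamma(a_v,d_v)$ when
$a_vd_v\ge1$.

Write $\Pi'_{vv}=\alpha^2$ and $\Pi_{vv}=\beta^2$, with
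$\alpha,\beta\ge0$ and $\alpha^2+\beta^2=1$. From $\Pi^2=\Pi$ we get
$\sum_{u\ne v}\Pi_{uv}^2=\alpha^2\beta^2$. So
$|\Pi_{uv}|=|\Pi'_{uv}|=\alpha\beta t_u$ with $t_u\ge0$ and
$\sum_{u\ne v}t_u^2\le1$, where we take $t_u=0$ if $\alpha\beta=0$.
The share of $v$ in the edge $\{u,v\}$ is $(\alpha-\beta t_u)_+^2$ if
the edge is added, and $(\beta-\alpha t_u)_+^2$ if it is deleted.

Let $s_1$ and $s_2$ be the Euclidean norms of $(t_u)$ over the added
and the deleted edges at $v$, so $s_1^2+s_2^2\le1$. The triangle
inequality gives
\begin{equation*}
H_v\ge(\alpha\sqrt{a_v}-\beta s_1)_+^2
+(\beta\sqrt{d_v}-\alpha s_2)_+^2 .
\end{equation*}
If a bracket is negative, decrease the corresponding $s_i$ until it
vanishes. The right side is unchanged and now equals
\begin{equation*}
\Bigl\|K\binom\alpha\beta\Bigr\|^2,\qquad
K=\begin{pmatrix}\sqrt{a_v}&-s_1\\-s_2&\sqrt{d_v}\end{pmatrix}.
\end{equation*}
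Here $F=\|K\|_F^2\le a_v+d_v+1$ and
$D=2\det K\ge2\sqrt{a_vd_v}-1>0$. Since $H_v$ is at least the smaller
eigenvalue of $K^\top K$,
\begin{equation*}
2H_v\ge F-\sqrt{F^2-D^2}=\frac{D^2}{F+\sqrt{F^2-D^2}} .
\end{equation*}
The last expression decreases in $F$ and increases in $D$, so it is at
least $\gamma(a_v,d_v)$.
\end{proof}

\begin{remark}[Square-root law]
Proposition~\ref{prop:local} and \eqref{eq:gamma}, with
$2(\sqrt i+\sqrt j)^2\le4|i-j|+8\min(i,j)$, give
\begin{equation*}
\sigma\le\sum_v\Bigl(|a_v-d_v|+\sqrt{8\min(a_v,d_v)}\Bigr).
\end{equation*}
In \eqref{eq:shen} the second summand is $2\min(a_v,d_v)$. The
standard bound of $\|\Delta\|_*$ by the sum of its column norms also
has square-root growth, and is smaller than ours on degree-preserving
edits. It does not refine \eqref{eq:shen}, however, since it exceeds
$2(a+d)$ on every nonempty edit with $\min(a,d)=0$.
\end{remark}

\section{Attainment of the Bounds}

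\subsection{Prescribed edge counts}

By symmetry let $m\le m'$. The feasible values of $d$ are the integers
$0\le d\le\min(m,\bar m')$, and $a=d+m'-m$. Theorem~\ref{thm:main}
implies
\begin{equation*}
\sigma\le U:=2(a-d)+4\min\bigl(d,\,xz+\tfrac12\bigr).
\end{equation*}

\begin{theorem}[Optimality]
\label{thm:opt}
Fix $n$, $m\le m'$ and a feasible $d$, and consider all pairs $G,G'$
with these counts. With an absolute constant $C$, the following hold.
\begin{enumerate}
\item[(i)] If $x$ and $z$ are integers, some pair has $\sigma=2(a+d)$
if and only if $d\le xz$.
\item[(ii)] The maximum of $\sigma$ lies in $[U-C\sqrt U,\,U]$.
\item[(iii)] The minimum of $\sigma$ lies in $[2(a-d),\,2(a-d)+16]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V=\{1,\dots,n\}$. Let $G_0$ consist of the first $m$ pairs
$i<j$ in the lexicographic order of $(i,j)$, and $G_1$ of the first
$m'$ pairs in the lexicographic order of $(j,i)$. Let the edit from
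$G_0$ to $G_1$ have $a_0$ additions and $d_0$ deletions.

In both graphs the neighborhood of each $v$ is an initial segment of
$V\setminus\{v\}$. Both are therefore threshold graphs with degrees
nonincreasing in $v$, and no vertex both gains and loses an edge. The
vertices of degree at least $i$ form initial segments of $V$, so (F4)
and double counting give
\begin{equation*}
\sigma(G_0,G_1)=\sum_v|\deg_{G_0}v-\deg_{G_1}v|=2(a_0+d_0).
\end{equation*}
If $d\le d_0$, obtain $G'$ from $G_0$ by making only $d$ of the
deletions and $a$ of the additions. By \eqref{eq:shen},
$\sigma(G',G_1)\le2(a_0-a+d_0-d)$, so the triangle inequality forces
$\sigma(G_0,G')=2(a+d)$.

For (i), integrality means that $G_0$ consists of all pairs meeting
the first $x$ vertices and $G_1$ of all pairs avoiding the last $z$.
As $x+z<n$, we get $d_0=xz$, which proves sufficiency. If $d\ge xz+1$
then $U<2(a+d)$.

For (ii), replacing $(G,G')$ by the complements of $G'$ and $G$, in
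that order, preserves $a$, $d$ and $\sigma$ and exchanges $x$ and $z$.
So assume $x\le z$, that is, $m\le\bar m'$. The case $d\le d_0$ is
settled above, so let $d>d_0$. Put $\ell=\lceil x\rceil$ and
$h=\lceil n-z\rceil\ge\ell$. With $y$ as in \eqref{eq:y} we have
$x\le y$, $n-z=x+y+\frac12$ and $y\ge\frac12$, so $x+h=O(y)$.

Every edge of $G_0$ meets the first $\ell$ vertices, and every edge of
$G_1$ lies within the first $h$. The number of common edges is thus at
most
\begin{align*}
\ell h-\tfrac12\ell(\ell+1)&\le x(n-z+1)+h-\tfrac12x(x+1)\\
&=m-xz+x+h,
\end{align*}
so $d_0\ge xz-x-h$.

Reversing the labels of $G_1$ turns it into the last $m'$ pairs in the
order that defines $G_0$. This copy shares no edge with $G_0$, so it
has $m\ge d$ deletions. Carry out the reversal by transpositions. Each
one moves at most $h$ edges, since it moves at most one edge at each
untransposed vertex and at most $h$ vertices are nonisolated. Some
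copy of $G_1$ therefore has $d_1$ deletions with $d\le d_1\le d+h$.
Undo $d_1-d$ of its deletions and as many of its additions. The
resulting $G'$ has the prescribed counts, and by \eqref{eq:shen}
\begin{equation*}
\sigma(G_0,G')\ge2(a-d)+4d_0-4h\ge U-O(y).
\end{equation*}
Finally, $d>d_0$ gives $U\ge2$ and, by \eqref{eq:y},
\begin{equation*}
U\ge2(a-d)+4(xz-x-h)\ge y^2-O(y).
\end{equation*}
Hence $y=O(\sqrt U)$.

For (iii) we adapt the classical construction of self-complementary
graphs \cite{Sachs}. Let $\pi$ be a product of $\lfloor n/4\rfloor$
disjoint $4$-cycles on $V$. All but at most three pairs lie in
$\pi$-orbits of length $2$ or $4$. Since $m+d\le\binom n2$, we can
greedily choose disjoint unions $O_1,O_2$ of such orbits with
$0\le2d-|O_1|\le3$ and $0\le m-d-|O_2|\le3$. Let $H$ consist of $O_2$
and every second pair of each orbit in $O_1$. Then $H$ has at least
$m-4$ edges, and $H$ and $\pi H$ share $O_2$ and split $O_1$ equally.
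As $m'+d\le\binom n2$, pairs outside $O_1\cup O_2$ can be used to
extend them to $G\supseteq H$ and $G'\supseteq\pi H$ with the
prescribed counts. Now $\sigma(H,\pi H)=0$, and \eqref{eq:shen} gives
$\sigma(G,G')\le8+2(m'-m+4)$.
\end{proof}

\begin{corollary}[Largest trace excess]
The maximum of $X$ over pairs of $n$-vertex graphs is
$(6-4\sqrt2)\,n+O(1)$.
\end{corollary}

\begin{proof}
In the notation of \eqref{eq:y}, $\nu=x+z+y\ge(\sqrt2+1)w$. So
$nX\le2w^2+2\le(6-4\sqrt2)\nu^2+2$. Conversely, take
$m=m'=d=\lfloor\frac12\binom n2\rfloor$ in Theorem~\ref{thm:opt}(ii).
Then $x$ and $z$ both equal $(1-1/\sqrt2)n+O(1)$.
\end{proof}

\begin{example}[Half density]
For $n=21$ and $m=m'=105$ we have $x=z=6$. The bound $\sigma\le4d$ of
\eqref{eq:shen} is attainable exactly for $d\le36$. As $d$ increases
to $105$ that bound rises from $144$ to $420$, while
Theorem~\ref{thm:main} keeps $\sigma\le146$. For $n=4$ and $m=m'=3$ we
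have $x=z=1$, and $G_0,G_1$ are the star and triangle of Shen's
example.
\end{example}

\subsection{Prescribed edits}

Now fix the edit itself, as two disjoint sets of pairs on a set $T$ of
$k\ge2$ vertices. A \emph{host} is a graph $G$ on any finite
$V\supseteq T$ that contains the pairs to be deleted and none of those
to be added. Up to padding by zeros, $\Delta$ is the same for all
hosts.

\begin{theorem}[Range of an edit]
\label{thm:range}
For every edit, the closure of the set of values of $\sigma$ over all
hosts is $\bigl[\,2|a-d|,\ \|\Delta\|_*\bigr]$.
\end{theorem}

\begin{proof}
The values lie in this interval by \eqref{eq:shen} and (F1). Consider
$\sum_j|w_j^\top\Delta w_j|$ as a continuous function on the connected
set of positively oriented orthonormal bases $w_1,\dots,w_k$ of
$\mathbb R^T$. It equals $\|\Delta\|_*$ at an eigenbasis. It equals
$|\tr\Delta|=2|a-d|$ at a basis in which $\Delta$ has constant
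diagonal, which exists by the Schur--Horn theorem \cite{Horn}. So it
takes every value in the interval. We fix a basis and construct hosts
for which $\sigma$ tends to this sum.

Choose distinct $s_1,\dots,s_k$ close to $\frac29$ and put
$\Sigma=\sum_js_jw_jw_j^\top$. Then $\Sigma$ is the covariance matrix
of a random vector $\xi\in\{0,1\}^T$. Indeed, choose $\mu_u$ near
$\frac13$ with $\mu_u(1-\mu_u)=\Sigma_{uu}$. The required moments
$\mathbb E\xi_u=\mu_u$ and
$\mathbb E\xi_u\xi_v=\Sigma_{uv}+\mu_u\mu_v$ are close to those of
independent bits of mean $\frac13$. That law has full support, and the
functions $1$, $\xi_u$ and $\xi_u\xi_v$ $(u<v)$ are linearly
independent, so a small perturbation of it has these moments.

Let $\ell\to\infty$; implied constants may depend on everything fixed
so far. Take a $k\times\ell$ binary matrix $M$ whose column
frequencies match the law of $\xi$ up to $O(1/\ell)$. Subtracting from
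each row its mean gives a matrix $Z$ with $Z\mathbf1=0$ and
$ZZ^\top=\ell\Sigma+O(1)$. The host consists of the pairs to be
deleted, a clique $R$ on $\ell$ new vertices joined to $T$ according
to $M$, and enough pendant leaves that each vertex of $T$ has exactly
$\ell$ neighbors outside $T$.

Let $K$ be the orthogonal projection onto the span of $\mathbf1_R$ and
the leaf coordinates. For $0\le t\le1$ write
$L_t=L+t\Delta=\ell(I-K)+W_t$. With respect to $T$, $R$ and the
leaves, the diagonal blocks of $W_t$ have norm $O(1)$ and the others
have norm $O(\sqrt\ell)$. Moreover
\begin{equation*}
(I-K)W_t(I-K)=
-\begin{pmatrix}0&Z&0\\Z^\top&0&0\\0&0&0\end{pmatrix}+O(1).
\end{equation*}
For each label $\omega=(j,\pm)$ put
\begin{equation*}
\theta_\omega=\pm\sqrt{\ell s_j},\qquad
\psi_\omega=\tfrac1{\sqrt2}
\bigl(w_j,\,-Z^\top w_j/\theta_\omega,\,0\bigr).
\end{equation*}
Then $K\psi_\omega=0$, $\|\psi_\omega\|\to1$ and
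$(I-K)W_t\psi_\omega=\theta_\omega\psi_\omega+O(1)$. The vector
$\phi=\psi_\omega+KW_t\psi_\omega/\ell$ is within $O(\ell^{-1/2})$ of
$\psi_\omega$, and
\begin{multline}
(L_t-\ell-\theta_\omega)\phi
=(I-K)W_t\psi_\omega-\theta_\omega\psi_\omega\\
+(W_t-\theta_\omega)KW_t\psi_\omega/\ell=O(1).
\label{eq:residual}
\end{multline}

The sets $I_\omega=\{i:|\lambda_i-\ell-\theta_\omega|\le\ell^{1/4}\}$
are disjoint for large $\ell$. By Rellich's theorem
\cite[Ch.~II]{Kato}, the sorted eigenvalues $\lambda_i(t)$ of $L_t$
are continuous and piecewise analytic, with piecewise analytic
orthonormal eigenvectors $g_i(t)$ and
$\dot\lambda_i=g_i^\top\Delta g_i$. In particular
$\lambda_i(t)=\lambda_i+O(1)$. With $c_{i\omega}=g_i^\top\psi_\omega$,
expanding \eqref{eq:residual} in this basis gives, uniformly in $t$,
\begin{equation}
\sum_{i\notin I_\omega}c_{i\omega}^2=O(\ell^{-1/2}),\qquad
\sum_{i\in I_\omega}c_{i\omega}^2\to1 .
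\label{eq:cluster}
\end{equation}
Since $(w_j,0,0)=(\psi_{j,+}+\psi_{j,-})/\sqrt2$,
\begin{equation*}
\dot\lambda_i=\frac12\sum_{\omega=(j,\pm)}\ \sum_{\omega'=(j',\pm)}
c_{i\omega}c_{i\omega'}\,w_j^\top\Delta w_{j'} .
\end{equation*}
Keep the terms with $\omega=\omega'$ and $i\in I_\omega$. By
\eqref{eq:cluster} and Cauchy--Schwarz, the absolute values of all
other terms, summed over $i$, total $O(\ell^{-1/4})$. The kept term
for $i\in I_{(j,\pm)}$ is a nonnegative multiple of
$w_j^\top\Delta w_j$ for every $t$. Integrating over $[0,1]$ and using
\eqref{eq:cluster} again gives
$\sum_i|\delta_i|\to\sum_j|w_j^\top\Delta w_j|$.
\end{proof}

\begin{corollary}[Best vertex correction]
\label{cor:best}
Let $\tilde\gamma\ge0$ be any function such that
$\sigma\le2(a+d)-\sum_v\tilde\gamma(a_v,d_v)$ for all pairs $G,G'$.
Then $\tilde\gamma(i,j)<\gamma(i,j)+1$ for all $i,j$.
\end{corollary}

\begin{proof}
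Let the edit be a star with $i$ added and $j$ deleted edges. If $ij=0$
then $\sigma=2(i+j)$, so $\tilde\gamma(i,j)=0$. Otherwise $\Delta$,
restricted to the star, has the eigenvalue $0$ on the constants, and
differences of leaves give $i-1$ eigenvalues $1$ and $j-1$ eigenvalues
$-1$. From $\tr\Delta=2(i-j)$ and $\tr\Delta^2=(i-j)^2+3(i+j)$, the
remaining two have sum $i-j$ and product $-(i+j+1)$.
Theorem~\ref{thm:range} gives
\begin{align*}
\tilde\gamma(i,j)&\le2(i+j)-\|\Delta\|_*\\
&=i+j+2-\sqrt{(i-j)^2+4(i+j+1)} .
\end{align*}
Compare this with \eqref{eq:gamma}, using
$2(\sqrt i+\sqrt j)^2\le4(i+j)$.
\end{proof}

\section{Discussion and Conclusion}

The two refinements act in different regimes. Cancellation applies as
soon as an added edge meets a deleted one, which is the case for 57 of
the 58 mixed outputs reported in \cite{Shen}. Saturation applies to
heavy edits and needs only $n$, $m$ and $m'$. Both explain why Shen's
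certificate $\min(a,d)\ge nX/4$ is conservative: $nX/4$ falls short of
$\min(a,d)$ by at least $\Gamma/4$, and it never exceeds
$xz+\frac12$. By Theorem~\ref{thm:range}, every mixed edit has hosts
in which $nX$ is arbitrarily small.

\paragraph{Limitations}
Proposition~\ref{prop:sat} uses (F3), which we cite from a 2026
preprint; Proposition~\ref{prop:local}, Theorem~\ref{thm:range} and
Corollary~\ref{cor:best} do not depend on it. The maximum in
Theorem~\ref{thm:opt}(ii) is determined up to a lower-order term, and
we do not know whether the $\frac12$ in the cap can be dropped. The
unit of slack in Corollary~\ref{cor:best} matters when
$\min(a_v,d_v)$ is small. The hosts in Theorem~\ref{thm:range} are
large. We ran no experiments.

\paragraph{Conclusion}
The upper end of the spectral sandwich can be lowered at every vertex
where additions meet deletions, and its width can be capped at
$\frac4n(xz+\frac12)$. With this cap, the two ends of the bracket are
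the extreme values of the distortion, up to lower-order terms, for
every feasible choice of the edge counts.

\end{document}
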